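# Loss of acceleration in the conjugate gradient method with a Lipschitz-dependent restart, with some applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

The AZHS conjugate gradient parameter contains the term $\mu_k|g_k^Tg_{k-1}|$, where $1/\mu_k$ estimates the Lipschitz constant. On a convex quadratic, with exact line searches and a steepest descent start, this term vanishes and the method has the accelerated rate. We ask whether that rate survives a small error in the first direction. Let the Hessian have its spectrum in $[m,L]$, and put $\kappa=L/m$. For any fixed tolerance on the error, up to $45^\circ$, we prove that the worst-case number of iterations per digit has the exact order $\min\{\kappa,\sqrt{\kappa(1+1/m)}\}$. Rescaling the objective function can therefore produce any order between $\sqrt\kappa$ and $\kappa$. As applications, we show that the variant used in the published experiments has order $\kappa$ at every scale, and that replacing the absolute value by the positive part restores the order $\sqrt\kappa$.

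**Keywords:** conjugate gradient, restart, Lipschitz constant, rate of convergence, periodic Jacobi matrix

## 1- Introduction

A conjugate gradient (CG) method minimizes a smooth function $f$ while storing only a few vectors. With $g_k=\nabla f(x_k)$, it takes the steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1}$$

normally starting from $d_1=-g_1$. The step size comes from a Wolfe line search or from the exact line search

$$f(x_k+\alpha_kd_k)=\min_{\alpha\ge0}f(x_k+\alpha d_k).\tag{2}$$

Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The parameters of Hestenes and Stiefel [1], Fletcher and Reeves [2], and Dai and Yuan [3] are

$$\beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad\beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.$$

Dai and Liao [4] subtracted a multiple of $g_k^Ts_{k-1}$ from the numerator of $\beta_k^{HS}$. Zhang [5] used numerators containing $|g_k^Tg_{k-1}|$. Alhawarat et al. [6] weighted this absolute value by

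$$\mu_k=\|s_{k-1}\|/\|y_{k-1}\|,$$

which gave the AZPRP method. Alhawarat, Masmali, Jaradat, Sabra and Ismail [7] combined that numerator with a Dai–Liao term to obtain the AZHS method. They left the influence of the Lipschitz constant on its efficiency for future work.

When the iterates reach a region where $f$ is quadratic, the current direction is usually not $-g_k$. Crowder and Wolfe [8] showed that convergence may then be only linear. Powell [9] proved that, from an arbitrary downhill direction, the classical method either terminates or converges only linearly. Greenbaum [10] showed that slightly perturbed linear CG recurrences behave like exact ones for a matrix with nearby eigenvalues. On general strongly convex functions, Das Gupta et al. [11] bounded the worst-case rates of two classical CG methods, and Kuruzov et al. [12] constructed non-accelerated trajectories for subspace methods.

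These results do not cover the parameters of [6, 7], for which we know of no rate beyond the linear theory. We determine the order of their worst-case rate in the setting of Crowder, Wolfe and Powell.

## 2- The question and its motivation

With $t_+=\max\{t,0\}$, the parameter of [7] is

$$\beta_k^{AZHS}=\frac{\big(\|g_k\|^2-\mu_k|g_k^Tg_{k-1}|\big)_+}{d_{k-1}^Ty_{k-1}}-\frac{\mu_k}{\alpha_k}\,\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}}.$$

The method restarts when the first numerator vanishes. Under exact line searches we have $g_k^Ts_{k-1}=0$, $d_k+g_k\perp g_k$ and $d_k^Ty_k=\|g_k\|^2$. Both AZHS and AZPRP then take the form

$$\beta_k=\theta_k\,\|g_k\|^2/\|g_{k-1}\|^2,\qquad0\le\theta_k\le1,\tag{3}$$

with

$$\theta_k=\big(1-\mu_k|g_k^Tg_{k-1}|/\|g_k\|^2\big)_+.\tag{4}$$

Multiplying $f$ by a constant divides $\mu_k$ by that constant. This has no effect on a quadratic when $d_1=-g_1$, because successive gradients are then orthogonal. We ask how fast the method is when $d_1$ is slightly wrong, and how the answer depends on the scale of $f$.

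**Algorithm 1** (with tolerance $\eta$)

**Step 1.** Choose $x_1$ and $d_1$ with $d_1+g_1\perp g_1$ and $\|d_1+g_1\|\le\eta\|g_1\|$. Let $k=1$.

**Step 2.** Compute $\alpha_k$ by (2) and $x_{k+1}$ by (1). Stop if $g_{k+1}=0$.

**Step 3.** Compute $d_{k+1}$ by (1) and (3), increase $k$ by one, and return to Step 2.

## 3- Rate analysis of $\beta_k^{AZHS}$

**Assumption 1**

**A.** The function is $f(x)=\frac12x^TAx$, in any dimension. The matrix $A$ is symmetric with spectrum in $[m,L]$, where $m>0$ and $\kappa=L/m\ge2$.

**B.** The tolerance satisfies $0<\eta\le1$.

This assumption is in force throughout. The letter $C$ denotes absolute constants, and the constants in $O(\cdot)$ are also absolute.

Let $\mathcal E_\ell$ be the supremum of $f(x_{\ell+1})/f(x_1)$ over all such $A$ and all runs of Algorithm 1, where a run that has stopped contributes $0$. Define $T_\eta=T_\eta(m,L)$ by

$$e^{-1/T_\eta}=\limsup_{\ell\to\infty}\mathcal E_\ell^{1/\ell}.$$

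Up to the factor $\log10$, this is the worst-case number of iterations per digit.

Every formula studied below reduces to linear CG when $d_1=-g_1$. The Chebyshev bound for linear CG is attained at each given step [13], so its worst-case factor is $\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^2$. Hence

$$T_\eta\ge(\sqrt\kappa-1)/4.\tag{5}$$

**Theorem 3.1.** Let $H=\min\{\kappa,\sqrt{\kappa(1+1/m)}\}$. The AZHS and AZPRP methods satisfy

$$C^{-1}\max\{\sqrt\kappa,\ \eta H\}\le T_\eta\le21H.$$

We prove the upper bound in this section and the lower bound in Section 4.

### *3.1 Amplification of the loss of orthogonality*

Put

$$G_k=\|g_k\|^2,\quad E_k=2f(x_k),\quad\Delta_k=s_k^Ty_k,\quad w_k=d_k/G_k,\quad S_k=\|w_k\|^2,$$

$$e_k=g_k^Tg_{k-1},\qquad I_k=e_k/\Delta_{k-1}.$$

Equations (1)–(3) give

$$\begin{gathered}g_k^Tw_k=-1,\quad g_{k+1}^Tw_k=0,\quad s_k=\Delta_kw_k,\quad E_{k+1}=E_k-\Delta_k,\\ w_k=\theta_kw_{k-1}-g_k/G_k,\qquad S_k=\theta_k^2S_{k-1}+1/G_k.\end{gathered}\tag{6}$$

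**Lemma 3.1.** For every parameter of the form (3) and every $k\ge2$,

$$I_{k+1}=\theta_k\,\frac{e_k-(1-\theta_k)G_k}{\Delta_{k-1}}\le\theta_kI_k.\tag{7}$$

For the choice (4), this reads $I_{k+1}=\theta_k(I_k-\mu_k|I_k|)$.

**Proof.** By (6), $e_{k+1}=\theta_kG_k\,g_{k+1}^Tw_{k-1}=\theta_kG_k\,y_k^Tw_{k-1}$. The symmetry of $A$ gives $y_k^Tw_{k-1}/\Delta_k=w_k^Ty_{k-1}/\Delta_{k-1}$. Finally, $G_kw_k^Ty_{k-1}=\theta_kG_k-G_k+e_k$. This proves (7). In case (4), either $\theta_k=0$ or $(1-\theta_k)G_k=\mu_k|e_k|$. ∎

Thus FR conserves $I_k$, whereas AZHS multiplies a small negative $I_k$ by about $1+\mu_k$ at each step.

**Lemma 3.2.** For every parameter of the form (3),

$$I_k\le\tfrac32L,\qquad G_k+G_{k-1}\le4L\Delta_{k-1},\qquad E_kS_k\le4/m.\tag{8}$$

In particular, $E_{k+1}\le(1-\frac1{4\kappa})E_k$ and $T_\eta\le4\kappa$.

**Proof.** Let $v=d_1+g_1$. Then $e_2=g_2^Tv=\Delta_1v^TAw_1$. Since $v\perp g_1$,

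$$I_2=\big(v^TAv-v^T(Ag_1-\tfrac L2g_1)\big)/G_1\le\tfrac32L.$$

The first bound now follows from (7). The second follows from $G_k+G_{k-1}=\|y_{k-1}\|^2+2e_k$ and $\|y_{k-1}\|^2\le L\Delta_{k-1}$. Together with $G_k\ge mE_k$, it gives the last assertion.

For the third bound, consider

$$\Phi_k=E_kS_k+x_k^Tw_k=E_{k+1}S_k+x_{k+1}^Tw_k.$$

For linear CG this quantity vanishes, which is a form of an identity in [1]. In general, (6) yields

$$\Phi_k=\theta_k^2E_kS_{k-1}+\theta_kx_k^Tw_{k-1}\le\theta_k\Phi_{k-1}.$$

Moreover, $\Phi_1=E_1\|v\|^2/G_1^2+x_1^Tv/G_1\le2/m$, so $\Phi_k\le2/m$ for all $k$. Since $\|x_k\|^2\le E_k/m$, the number $z=\sqrt{mE_kS_k}$ satisfies $z^2-z\le2$. Hence $z\le2$. ∎

### *3.2 The upper bound*

Put $p_k=\Delta_{k-1}S_{k-1}$ and $\xi_k=(G_kS_{k-1})^{-1/2}$. By (6) and (8),

$$\frac{S_k}{S_{k-1}}=\theta_k^2+\xi_k^2,\qquad\frac{E_k}{E_{k-1}}\le e^{-mp_k/4},\qquad p_k\le\frac4m,\qquad\xi_k^2\ge\frac1{4Lp_k}\ge\frac1{16\kappa}.\tag{9}$$

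**Lemma 3.3.** Let $\iota>0$ and $\gamma\ge0$. Suppose that

$$\theta_k^2+\xi_k^2\ge(1+\xi_k^2/2)\,e^{-\gamma p_k}\quad\text{whenever }I_k\le\iota.\tag{10}$$

Then, for all $\ell\ge1$,

$$f(x_{\ell+1})\le68\kappa^2(1+2L/\iota)^2\exp\Big(-\frac{\ell}{6\sqrt{\kappa(1+4\gamma/m)}}\Big)f(x_1).$$

**Proof.** We may assume $g_{\ell+1}\ne0$. By (7), the indices $k\le\ell+1$ with $I_k>\iota$ form a possibly empty segment $2,\dots,k_0$.

For $k<k_0$ we use $\theta_k^2+\xi_k^2\ge\theta_k^2(1+\xi_k^2/2)$ and $\prod_{k<k_0}\theta_k\ge I_{k_0}/I_2\ge\iota/(2L)$. For $k=k_0$ we use $\xi_k^2\ge(1+\xi_k^2/2)/(17\kappa)$. With $D=17\kappa(1+2L/\iota)^2$, it follows that

$$\frac{S_{\ell+1}}{S_1}\ge\frac1D\prod_{k=2}^{\ell+1}\Big(1+\frac1{8Lp_k}\Big)e^{-\gamma p_k}.$$

Write $E_{\ell+1}=e^{-r\ell}E_1$. Then $r\ge1/(4\kappa)$, and the mean of the $p_k$ is at most $4r/m$. Since $S_1\ge1/(LE_1)$, (8) gives $S_{\ell+1}/S_1\le4\kappa e^{r\ell}$.

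The function $p\mapsto\log(1+1/(8Lp))$ is convex and decreasing. With $\varepsilon=\log(4\kappa D)/\ell$, Jensen's inequality therefore gives

$$\frac1{36\kappa r}\le\log\Big(1+\frac1{32\kappa r}\Big)\le r\Big(1+\frac{4\gamma}m\Big)+\varepsilon.$$

Hence $36\kappa(1+4\gamma/m)(r+\varepsilon)^2\ge1$, which is the assertion. ∎

**Theorem 3.2.** The choice (4) satisfies (10) with $\iota=m$ and $\gamma=3$. Consequently,

$$T_\eta\le\min\{4\kappa,\ 6\sqrt{\kappa(1+12/m)}\}\le21H.$$

**Proof.** If $I_k\le m$, then $G_{k-1}\le\|y_{k-1}\|^2+2m\Delta_{k-1}\le3\|y_{k-1}\|^2$. Therefore

$$1-\theta_k\le\frac{\mu_k|e_k|}{G_k}\le\frac{\sqrt3\,\|s_{k-1}\|}{\|g_k\|}=\sqrt3\,p_k\xi_k.$$

By the Cauchy–Schwarz inequality, $1\le(\theta_k^2+\xi_k^2/2)(1+6p_k^2)$. Since $1+6p^2\le e^{3p}$ for $p\ge0$, we obtain $\theta_k^2+\xi_k^2\ge e^{-3p_k}+\xi_k^2/2$, which implies (10). ∎

## 4- Worst-case examples and discussion

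### *4.1 A small Lipschitz constant*

For $\theta\in[0,1]$, define $\rho\in(0,1)$, $\omega$, $\alpha$ and $\beta$ by

$$\omega=\theta\rho,\quad\beta=\theta\rho^2,\quad\alpha m=(1-\rho)(1-\omega),\quad\alpha L=(1+\rho)(1+\omega).$$

The ratio of the last two equations determines $\rho$ as a continuous function of $\theta$. Take $A=\operatorname{diag}(m,L)$ and

$$g_k=\big(\sqrt{1-\omega}\,\rho^k,\ \sqrt{1+\omega}\,(-\rho)^k\big),\qquad d_k=-\Big(\frac{\rho^k}{\sqrt{1-\omega}},\ \frac{(-\rho)^k}{\sqrt{1+\omega}}\Big).\tag{11}$$

Substitution shows that $x_k=A^{-1}g_k$ satisfies (1)–(3) with the constants $\alpha,\beta,\theta$. For $\theta<1$ it also shows that

$$e_k=-\theta G_k,\qquad E_{k+1}=\rho^2E_k,\qquad\frac{\|d_k+g_k\|}{\|g_k\|}=\frac{\omega}{\sqrt{1-\omega^2}}\le\frac\theta{1-\theta}.\tag{12}$$

If $\theta\le\frac12$, then $1-\rho\le6/\kappa$, and so

$$-1/\log\rho^2\ge(\kappa-6)/12.\tag{13}$$

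**Theorem 4.1.** If $L\le\eta$, then AZHS has $T_\eta\ge(\kappa-6)/12$.

**Proof.** In (11), the quotient $\mu=\|d_k\|/\|Ad_k\|\ge1/L$ is independent of $k$ and continuous in $\theta$. By the intermediate value theorem, some $\theta\in(0,1)$ satisfies $\theta(1+\mu)=1$. Then (4) holds and $\theta/(1-\theta)\le L\le\eta\le1$. The result follows from (12) and (13). ∎

### *4.2 A large Lipschitz constant*

**Theorem 4.2.** There are absolute constants $K_0$ and $R_0$ with the following property. Let $K=K_0/\eta$ and $m\le1/(28K)$. Let $R\ge R_0$ be an integer, and put $M=2R^2+1$. Then some $A$ of order $2M$, with spectrum in $[m,4R^4+1]$, admits a run of Algorithm 1 with (4) that never restarts and satisfies

$$f(x_{k+M})=(1-14Km)^2f(x_k)\quad\text{for all }k.$$

Each period of the run consists of $M-1$ short steps and one long step. The long step makes $\mu_k$ large, which almost erases the previous direction while keeping $I_k$ away from zero.

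We prescribe the coefficients first and then find the matrix, an idea that goes back to [1]. The main difficulty is to show that the resulting spectral weights are positive. The transfer matrices and Wronskians come from the theory of periodic Jacobi matrices [14], but we prove the facts that we use.

Let $R\ge2$, $N=R^2$ and $n=2N=M-1$. Define

$$\sigma_j=\min\{j+1,\ n-j,\ R+\tfrac12\},\qquad\delta_j=\sigma_j^2/N^2\qquad(0\le j<n).$$

Let $\chi_0=\chi_n=0$, let $\chi_R=\chi_{n-R}=\frac{4R+2}{4R+1}$, and let all other $\chi_j$ equal $1$. Put $h_0=h_n=1$ and $h_j=\chi_j\sigma_{j-1}\sigma_j$ for $0<j<n$. Direct calculation gives

$$h_j+h_{j+1}=(4-\chi_j-\chi_{j+1})\sigma_j^2\qquad(0\le j<n),\tag{14}$$

$$\sum_{j=0}^{n-1}\delta_j\le4,\qquad\sum_{j=0}^n\frac1{h_j}\le6,\qquad\frac{\delta_{j-1}}{h_j}\le\frac2{N^2}\quad(1\le j\le n).\tag{15}$$

We study the scalar recurrence

$$u_j=u_{j-1}-q_j/h_j,\qquad q_{j+1}=q_j+\lambda\delta_ju_j.\tag{16}$$

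The map $(q_0,u_{-1})\mapsto(q_n,u_n)$ has determinant $1$. The reflection $(-q_{n-j},u_{n-1-j})$ of a solution is again a solution, so the matrix of this map has the form

$$\begin{pmatrix}a&b\\c&a\end{pmatrix},\qquad a^2-bc=1.$$

Its entries are polynomials in $\lambda$, and $a$ and $c$ have degree $n$.

**Lemma 4.1.** Let $0<\lambda\le4N^2+1$. Then $|b|\le C\lambda$, and every solution of (16) satisfies

$$|\sigma_ju_j|\le CN\big(|q_0|/\sqrt\lambda+|u_{-1}|\big)\qquad(0\le j\le N).$$

**Proof.** Suppose first that $\lambda=4N^2\epsilon^2$, where $\epsilon=\sin\varphi$ and $0<\varphi<\pi/2$. By (14), $v_j=\sigma_ju_j$ satisfies $v_0=u_{-1}-q_0$, $v_1=(3-4\epsilon^2)v_0-u_{-1}$ and

$$4(1-\epsilon^2)v_j=\chi_j(v_{j-1}+v_j)+\chi_{j+1}(v_j+v_{j+1})\qquad(1\le j<N).$$

If $\chi_R$ is replaced by $1$, this equation has the solutions

$$V_j=\frac{\cos(2j+1)\varphi}{\cos\varphi},\qquad W_j=\frac{\sin(2j+1)\varphi}{\sin\varphi},$$

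both bounded by $2j+1$ in modulus. Let $v^0$ solve this simplified equation with the same initial values as $v$. Then $v_j=v_j^0$ for $j<R$. Since $1-1/\chi_R=1/(4R+2)$ and $W_{-1}+W_0=0$,

$$v_j=v_j^0-\frac{v^0_{R-1}+v^0_R}{4R+2}\,W_{j-R}\qquad(R\le j\le N).$$

For $(q_0,u_{-1})=(-1,0)$ we have $v^0=W$, so $|v_j|\le2/\epsilon=4N/\sqrt\lambda$. For $(q_0,u_{-1})=(0,1)$ we have $v^0=(V+W)/2$, so $|v_j|\le CN$. This proves the bound on solutions.

To estimate $b$, take the second solution. Its Wronskian with its reflection is constant, and evaluation at $j=0$ and $j=N$ gives $b=v_{N-1}^2-v_N^2$. By the addition formula, for $R\le j\le N$,

$$v_j=r_1V_{j-R}+r_2W_{j-R},\qquad r_1=\frac{W_R}2,\quad r_2=\frac12\Big(V_R-\frac{W_R}{2R+1}\Big).$$

We use the relations

$$V_i+V_{i-1}=W_i-W_{i-1}=2\cos2i\varphi,\qquad|V_i-V_{i-1}|\le4i\epsilon^2,\qquad|W_i+W_{i-1}|\le2/\epsilon.$$

Summing the differences, with $1-\cos2i\varphi\le2i^2\epsilon^2$, gives $|r_2|\le CR^2\epsilon^2$. We also have $|r_2|\le CR\epsilon$. For $R\epsilon\le1$ this follows from the previous bound. For $R\epsilon>1$ it follows from $|r_2|\le C$ when $\varphi\le\pi/4$, and from $|r_2|\le CR$ otherwise. Therefore

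$$|v_{N-1}+v_N|\le CR,\qquad|v_{N-1}-v_N|\le CRN\epsilon^2,$$

and $|b|\le CN^2\epsilon^2\le C\lambda$.

We have thus bounded three kinds of polynomials on $[0,4N^2]$: the quotient $b/\lambda$, the product $\lambda v_j^2$ for the first solution, and $v_j$ for the second. Their degrees are at most $3N$. By the extremal property of Chebyshev polynomials, the bounds extend to $[0,4N^2+1]$ at the cost of a factor $\cosh3$. ∎

Now let $K,B>0$. Put $\delta_n=K$ and extend the coefficients to all integers by $h_{j+M}=Bh_j$ and $\delta_{j+M}=B\delta_j$. The shift $(q_j,u_j)\mapsto(q_{j+M},Bu_{j+M})$ maps solutions of (16) to solutions. In the coordinates $(q_0,u_{-1})$, its matrix is

$$\mathcal M_{K,B}=\begin{pmatrix}a+K\lambda c&b+K\lambda a\\Bc&Ba\end{pmatrix}.$$

The determinant is $B$, and the trace is $(1+B)P$, where

$$P(\lambda)=a+K'\lambda c,\qquad K'=K/(1+B).$$

A solution has *multiplier* $\zeta$ if it is an eigenvector of the shift with eigenvalue $\zeta$.

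Let $(q,u)$ solve (16) at $\lambda'$, and let $(\tilde q,\tilde u)$ solve it at $\lambda$. The quantities

$$\mathcal U_j=u_j\tilde q_j-\tilde u_jq_j,\qquad\mathcal V_j=\lambda'u_j\tilde q_j-\lambda\tilde u_jq_j$$

satisfy

$$\mathcal U_{j+1}-\mathcal U_j=(\lambda-\lambda')\delta_ju_j\tilde u_j,\qquad\mathcal V_j-\mathcal V_{j-1}=(\lambda-\lambda')q_j\tilde q_j/h_j.\tag{17}$$

Suppose that the multipliers $\zeta$ and $B/\zeta$ at $\lambda$ are distinct. Give $(\tilde q,\tilde u)$ the multiplier $B/\zeta$, and give $(q,u)$ the nearby multiplier $\zeta(\lambda')$. Then $\mathcal U_M=\mathcal U_0\zeta(\lambda')/\zeta$. Summing the first identity in (17) and letting $\lambda'\to\lambda$ gives

$$(\zeta-B/\zeta)\sum_{j=0}^n\delta_ju_j\tilde u_j=-(1+B)P'(\lambda)\,\mathcal U_0.\tag{18}$$

**Lemma 4.2.** Let $K\ge2$, $0<\rho<1$ and $0<B<\rho^2$. Put $\tau=(\rho+B/\rho)/(1+B)\in(0,1)$, and let $\Lambda$ be the set of roots of $P^2=\tau^2$.

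(i) The set $\Lambda$ consists of $2M$ points of the interval $[(1-\tau)/(6K+24),\ 4N^2+1]$. At each of them, $(b+2K'\lambda a)P'(\lambda)<0$.

(ii) For $\lambda\in\Lambda$, let $(q^\lambda,u^\lambda)$ be a real solution with multiplier $\zeta=\rho\operatorname{sign}P(\lambda)$. Let $(\tilde q,\tilde u)$ be one with multiplier $B/\zeta$. For every real sequence with $Y_{j+M}=(\rho^2/B)Y_j$, there are real numbers $\nu_\lambda$ such that

$$\sum_\lambda\nu_\lambda q_j^\lambda u_{j-1}^\lambda=0,\qquad\sum_\lambda\nu_\lambda(q_j^\lambda)^2=h_jY_j\qquad(j\in\mathbb Z).\tag{19}$$

Moreover, $\nu_\lambda$ has the sign of

$$\zeta P'(\lambda)\sum_{j=0}^n(Y_j-Y_{j-1})\,\tilde q_j\tilde u_{j-1}.$$

**Proof.** (i) Let $\lambda\in\mathbb C$ satisfy $P(\lambda)\in(-1,1)$. In this part we use the recurrence with parameters $(2K',1)$ in place of $(K,B)$. It has the same polynomial $P$, so it has a solution with a nonreal multiplier $\zeta$ of modulus $1$. With $v=(\sigma_ju_j)_{0\le j<n}$, summation by parts gives

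$$\lambda\big(\|v\|^2/N^2+2K'|u_n|^2\big)=\sum_{j=0}^nh_j|u_j-u_{j-1}|^2.$$

Thus $\lambda$ is real and nonnegative.

If $u_{-1}$ and $u_n$ are replaced by $0$, then (14) turns the right side into $4\|v\|^2-\sum_{0<j<n}\chi_j|v_{j-1}+v_j|^2$. Since $|u_{-1}|=|u_n|$, the triangle inequality bounds the actual right side by $(2\|v\|+\sqrt2|u_n|)^2$. The Cauchy–Schwarz inequality now gives $\lambda\le4N^2+1/K'\le4N^2+1$.

Put $b^*=b+2K'\lambda a$. Apply (18) to the solution with $(q_0,u_{-1})=(b^*,\zeta-a-2K'\lambda c)$ and to its complex conjugate. Here $\mathcal U_0=b^*(\zeta-\bar\zeta)$, so $\sum\delta_j|u_j|^2=-2b^*P'(\lambda)$. This proves the sign assertion and shows that the roots are simple. There are $2M$ of them because $\deg P=M$.

Finally, $P(0)=1$, and the argument above shows that all zeros of $P$ are positive. By (15), $-P'(0)=-a'(0)-K'c(0)\le24+6K$. Factoring $P$ gives $P(\lambda)\ge1-(6K+24)\lambda$ for $0\le\lambda\le1/(6K+24)$, which yields the lower endpoint.

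(ii) Fix $\lambda\in\Lambda$. For $\lambda'\in\Lambda$, take $(q,u)=(q^{\lambda'},u^{\lambda'})$ and define

$$\Sigma(\lambda')=\sum_{j=0}^n\big(\mathcal V_j\delta_ju_j\tilde u_j+\mathcal U_jq_j\tilde q_j/h_j\big).$$

By (17), $(\lambda-\lambda')\Sigma(\lambda')=\mathcal U_M\mathcal V_n-\mathcal U_0\mathcal V_{-1}$. This vanishes, because a shift by $M$ multiplies $\mathcal U$ and $\mathcal V$ by the same sign. Hence $\Sigma(\lambda')=0$ for $\lambda'\ne\lambda$.

For $\lambda'=\lambda$, we have $\mathcal U_j=\mathcal U_0\ne0$ and $\mathcal V_j=\lambda\mathcal U_0$. Summation by parts gives $\sum q_j\tilde q_j/h_j=\lambda\sum\delta_ju_j\tilde u_j$. By (18),

$$\Sigma(\lambda)=-\frac{2\lambda(1+B)\,\mathcal U_0^2P'(\lambda)}{\zeta-B/\zeta}\ne0.$$

With $X_j=q_ju_{j-1}$ and $\tilde X_j=\tilde q_j\tilde u_{j-1}$, the $j$th term of $\Sigma(\lambda')$ equals

$$\tilde q_j\tilde u_j(X_{j+1}-X_j)+(q_j^2/h_j-X_j)(\tilde X_{j+1}-\tilde X_j).$$

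Multiply by $\nu_{\lambda'}$ and sum over $\lambda'$. Since $Y_n\tilde X_M=Y_{-1}\tilde X_0$, any solution of (19) satisfies

$$\nu_\lambda\Sigma(\lambda)=\sum_{j=0}^nY_j(\tilde X_{j+1}-\tilde X_j)=-\sum_{j=0}^n(Y_j-Y_{j-1})\tilde X_j.$$

This gives the stated sign, because $\zeta-B/\zeta$ has the sign of $\zeta$. It also shows that $Y=0$ forces $\nu=0$. The equations (19) for $0\le j\le n$ therefore form a nonsingular square system. The remaining equations follow by shifting. ∎

**Proof of Theorem 4.2.** Put $\rho=1-14Km\in[\frac12,1)$. We take $K_0$ and $R_0$ large enough for the estimates below.

*Step 1: choice of the coefficients.* Consider the $M$-periodic sequences $\hat\mu$ in the box

$$K/2\le\hat\mu_0\le3K,\qquad0\le\hat\mu_j\le1/N\quad(1\le j\le n).$$

Put $\Pi=\prod_{j=0}^n(1+\hat\mu_j)\ge K/2$ and $B=\rho^2/\Pi\le2/K$. For $j\in\mathbb Z$, define

$$Z_{j+1}=(1+\hat\mu_j)Z_j,\qquad z_j=\frac{\hat\mu_jZ_j\delta_{j-1}}{h_j},\qquad Y_j=\sum_{i\le j}z_i,\qquad Q_j=\sum_{i\le j}\frac{Y_i}{h_i},$$

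with $Z_0=B/(\hat\mu_0K)$, so that $z_0=1$. A shift by $M$ multiplies $Z$, $z$ and $Y$ by $\Pi$, and multiplies $Q$ by $\Pi/B$. In particular, the series converge.

For $j\le M$ we have $Z_j\le Z_M\le2/K^2$. Hence (15) gives

$$0\le z_j\le\frac4{K^2N^3}\qquad(1\le j\le n).\tag{20}$$

It follows that $1\le Y_j\le1+C/K$ for $0\le j\le n$, that $2\le Q_n\le7$, and that $Q_{-1}\le28/K^2$.

Define a new $M$-periodic sequence by

$$\mu_j^*=\delta_{j-1}\Big(\frac{Q_{j-1}}{h_jY_j+h_{j-1}Y_{j-1}+2\delta_{j-1}Z_j}\Big)^{1/2}.\tag{21}$$

For $j=M$, the denominator is $\rho^2Y_0+Y_n+2KZ_M\in[1,3]$, so $K/2\le\mu_0^*\le3K$. For $1\le j\le n$, (15) gives

$$\mu_j^*\le\delta_{j-1}\sqrt{7/h_j}\le CR/N^2\le1/N.$$

Thus $\hat\mu\mapsto\mu^*$ maps the box continuously into itself. By Brouwer's theorem we may choose $\hat\mu$ with $\mu^*=\hat\mu$.

*Step 2: positivity of the weights.* Apply Lemma 4.2 to these $K,B,\rho,Y$. Since

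$$1-\tau=\frac{(1-\rho)(1-B/\rho)}{1+B}\ge7Km,$$

we have $\Lambda\subset[m,4R^4+1]$.

Let $\lambda\in\Lambda$. From $|P(\lambda)|<1$ we get $K'\lambda|c|\le1+|a|$. Lemma 4.1 then gives $|a^2-1|=|bc|\le C(1+|a|)/K$, so $|a|=1+O(1/K)$. Hence $b+2K'\lambda a$ has the sign of $a$, and Lemma 4.2(i) gives $aP'(\lambda)<0$.

The entry $b+K\lambda a$ is nonzero, so we may normalize $\tilde q_0=1$. The first row of $\mathcal M_{K,B}$ and its trace $\zeta+B/\zeta$ give

$$\tilde X_0=\tilde u_{-1}=\frac{Ba-\zeta}{b+K\lambda a}=-\frac{\zeta}{K\lambda a}\big(1+O(1/K)\big).$$

Therefore $\zeta P'(\lambda)\tilde X_0>0$ and $|\tilde X_0|\ge1/(4K\lambda)$.

Next, $\tilde u_n=\tilde u_{-1}/\zeta$ and $\tilde q_n=a+b\tilde u_{-1}$. So both $(\tilde q,\tilde u)$ and its reflection have initial data $(O(1),O(1/\lambda))$. We claim that $|\tilde X_j|\le CN^2/\lambda$ for $1\le j\le n$.

**Case 1:** $\lambda\ge1$. Lemma 4.1, applied from both ends, gives $|\sigma_j\tilde u_j|\le CN/\sqrt\lambda$ for $0\le j<n$. The same bound holds for $|\tilde u_n|$. The claim follows from $\tilde X_j=h_j(\tilde u_{j-1}-\tilde u_j)\tilde u_{j-1}$, because neighbouring $\sigma_j$ differ by a factor of at most $2$.

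**Case 2:** $\lambda<1$. By (15) and (16), $\max\{|\tilde q_j|,\lambda|\tilde u_{j-1}|\}$ grows by at most a factor $e^{10}$ over $0\le j\le n$. Hence $|\tilde X_j|\le C/\lambda$.

Combining the claim with (20), we obtain

$$\sum_{j=1}^nz_j|\tilde X_j|\le\frac C{K^2\lambda}<z_0|\tilde X_0|.$$

By Lemma 4.2(ii), every $\nu_\lambda$ is positive.

*Step 3: the run.* Define

$$A=\operatorname{diag}(\lambda)_{\lambda\in\Lambda},\quad g_j=(\sqrt{\nu_\lambda}\,q_j^\lambda)_\lambda,\quad\mathbf u_j=(\sqrt{\nu_\lambda}\,u_j^\lambda)_\lambda,\quad d_j=h_j\mathbf u_j,\quad x_j=A^{-1}g_j.$$

By (16), equation (1) holds with $\alpha_j=\delta_j/h_j$ and $\beta_j=h_j/h_{j-1}$. By (19), the line searches are exact and $G_j=h_jY_j$. Thus $\theta_j=Y_{j-1}/Y_j\in(0,1]$ and $\Delta_j=\delta_jY_j$.

Identity (7) becomes $e_{j+1}/\delta_j=e_j/\delta_{j-1}-\hat\mu_jZ_j$. Hence $e_j/\delta_{j-1}+Z_j$ is constant. A shift by $M$ multiplies it by $\Pi>1$, so it is zero. Consequently,

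$$e_j=-\delta_{j-1}Z_j,\qquad(1-\theta_j)G_j=h_jz_j=\hat\mu_j|e_j|.$$

Similarly, $\|\mathbf u_j\|^2=\|\mathbf u_{j-1}\|^2+Y_j/h_j$ forces $\|\mathbf u_j\|^2=Q_j$. The right side of (21) is therefore $\|s_{j-1}\|/\|y_{j-1}\|$. So $\hat\mu_j=\mu_j$, and (4) holds without a restart.

Finally, $d_0+g_0=\mathbf u_{-1}$ is orthogonal to $g_0$, and $\|\mathbf u_{-1}\|^2\le28/K^2\le\eta^2G_0$. We start Algorithm 1 from $(x_0,d_0)$. Each period multiplies every coordinate of $x_j$ by $\pm\rho$, which completes the proof. ∎

### *4.3 Proof of Theorem 3.1 and discussion*

By Theorem 3.2 and (5), it remains to prove that $T_\eta\ge\eta H/C$. If $m>\eta/(28K_0)$, then $\eta H\le C\sqrt\kappa$, and (5) suffices. Otherwise, put $L_0=4R_0^4+1$.

**Case 1:** $L\ge L_0$. Take the largest $R$ with $4R^4+1\le L$. Theorem 4.2 gives

$$T_\eta\ge\frac M{56Km}\ge\frac{\eta\sqrt L}{Cm}=\frac\eta C\sqrt{\frac\kappa m}.$$

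This suffices because $m\le1$.

**Case 2:** $L<L_0$. Apply Theorem 4.1 on the interval $[m,\min\{L,\eta\}]$. It gives $T_\eta\ge(\eta\kappa/L_0-6)/12$. Together with (5), this yields $T_\eta\ge\eta\kappa/C$. ∎

Table 1 lists the three regimes. On a quadratic, exact steps satisfy the strong Wolfe conditions of [7], so the lower bounds also hold when all such steps are allowed.

**Table 1.** Worst-case iterations per digit of AZHS for fixed $\eta$.

| Scale of $f$ | Order of $T_\eta$ |
|---|---|
| $m\ge1$ | $\sqrt\kappa$ |
| $m\le1\le L$ | $\kappa/\sqrt L$ |
| $L\le1$ | $\kappa$ |

## 5- Application to the implemented parameter

The CUTEst experiments in [7, Section 4] use

$$\beta_k=\frac{\|g_k\|^2-|g_k^Tg_{k-1}|}{d_{k-1}^Ty_{k-1}}\quad\text{if }\|g_k\|^2>|g_k^Tg_{k-1}|,\tag{22}$$

and $\beta_k^{AZHS}$ otherwise. For this rule the loss of acceleration depends neither on the scale nor on $\eta$.

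**Theorem 5.1.** The implemented parameter satisfies $(\kappa-6)/12\le T_\eta\le4\kappa$ for every $\eta\in(0,1]$.

**Proof.** The parameter has the form (3), so Lemma 3.2 gives the upper bound.

For the lower bound, take the run (11) with $\theta=\frac12$. It satisfies $\beta G_{k-1}=G_k-|e_k|$. We add to it a run of linear CG with the same $\alpha$ and $\beta$.

Fix $\ell$, and let $\mathbf e_k$ be the standard basis of $\mathbb R^{\ell+1}$. Let $F$ be lower bidiagonal, with diagonal entries $1$ and subdiagonal entries $-\sqrt\beta$. Put $A'=FF^T/\alpha$. Since $\rho\omega=\beta$,

$$\alpha m\le(1-\sqrt\beta)^2,\qquad(1+\sqrt\beta)^2\le\alpha L,$$

so the spectrum of $A'$ lies in $[m,L]$.

Let $g_k'=\Omega\beta^{k/2}\mathbf e_k$, where $\Omega$ is chosen so that $\|g_1'\|=\|g_1\|/\eta$. Let $d_1'=-g_1'$ and $d_k'=-g_k'+\beta d_{k-1}'$. By induction, $F^Td_k'=-g_k'$. Hence $g_{k+1}'=g_k'+\alpha A'd_k'$ for $k\le\ell$, and $g'_{k+1}$ is orthogonal to both $d_k'$ and $g_k'$.

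The direct sum of the two runs therefore has exact line searches and still satisfies $\beta G_{k-1}=G_k-|e_k|$, which is (22). By (12), its first direction has relative error at most $\eta$.

In terms of the vector $g_1$ of (11), its initial value of $2f$ is at most $2\|g_1\|^2/(m\eta^2)$. After $\ell$ steps, the first coordinate of (11) alone contributes at least $\rho^{2\ell}\|g_1\|^2/(4m)$. Hence $\mathcal E_\ell\ge\eta^2\rho^{2\ell}/8$ for every $\ell$, and (13) completes the proof. ∎

## 6- Application to a corrected parameter

All the slow runs above have $g_k^Tg_{k-1}<0$. This suggests the parameter

$$\beta_k^{+}=\frac{\big(\|g_k\|^2-\mu_k(g_k^Tg_{k-1})_+\big)_+}{d_{k-1}^Ty_{k-1}}.$$

With $1$ in place of $\mu_k$, it is the hybrid parameter of Dai and Yuan [15].

**Theorem 6.1.** For $\beta_k^+$, and also for $\beta_k^{FR}$ and $\beta_k^{DY}$,

$$(\sqrt\kappa-1)/4\le T_\eta\le6\sqrt\kappa$$

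at every scale and for every $\eta\in(0,1]$.

**Proof.** The lower bound is (5). For $\beta_k^+$, suppose that $I_k\le m^2/16$. Since $\mu_k\le1/m$ and $p_k\le4/m$,

$$1-\theta_k\le\mu_k(I_k)_+\,p_k\xi_k^2\le\xi_k^2/4.$$

Hence $\theta_k^2+\xi_k^2\ge1+\xi_k^2/2$, and Lemma 3.3 applies with $\iota=m^2/16$ and $\gamma=0$. For FR and DY we have $\theta_k=1$, so the same inequality holds. ∎

## 7- Conclusions

The absolute value in the AZHS parameter amplifies negative inner products between successive gradients. After one inaccurate direction, the worst-case number of iterations per digit on quadratics has order $\min\{\kappa,\sqrt{\kappa(1+1/m)}\}$. As $\kappa$ grows, the accelerated rate is kept exactly when the smallest eigenvalue stays bounded away from zero. The implemented variant loses this rate at every scale, while the positive part keeps it at every scale.

These are worst-case results for exact line searches, and they make no claim about typical problems. The bounds in Theorem 3.1 match for each fixed $\eta$. Whether the factor $\eta$ can be removed from the lower bound, as it can in Theorem 5.1, remains open.
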